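# On the Least Median Square Problem with Few Outliers

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Given $n$ points in $\mathbb{R}^d$, LMS regression with $m$ outliers asks for the shortest slab containing all but $m$ of the points. Matoušek's algorithm finds this slab in $O(nm^{d+1})$ time, while previous conditional lower bounds leave room for a running time of $O(n+m^d)$. We show that, under the hitting set conjecture, the product is essentially unavoidable in high dimensions. For any $0<\gamma\le 1$ and $\varepsilon>0$, and every sufficiently large fixed $d$, the conjecture rules out time $O(n^{1-\varepsilon}m^d)$ when $m=\lfloor n^{\gamma/d}\rfloor$. The same holds for linear programming with violations and for smallest enclosing balls with outliers. For counting the maximal sets of inliers that fit a given height, we obtain this bound for every $\gamma>0$, assuming the multi-list orthogonal vectors conjecture in logarithmic dimension. We also prove unconditionally that listing those sets with $S\ge\log n$ bits of workspace takes $\Omega(nm^{d-3}/(S\operatorname{polylog} m))$ time, for any fixed $d\ge4$ and sufficiently large $m\le n^{1/d}$.

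**Keywords:** LMS regression, robust statistics, linear programming with violations, lower bounds

## 1. INTRODUCTION

A robust estimator fits a model to most of the data and ignores the rest. The standard example in linear regression is Rousseeuw's least median of squares (LMS) estimator [17]. In its general form, we are given a set $P$ of $n$ points in $\mathbb{R}^d$ and an integer $k$, and we seek a hyperplane whose $k$th smallest squared residual is as small as possible. Geometrically, we want the slab of least vertical extent that holds $k$ of the points. The remaining $m=n-k$ points are *outliers*. With no outliers the problem is a linear program, solvable in linear time in any fixed dimension. We study how quickly the cost grows with $m$.

Erickson, Har-Peled, and Mount [13] solved the problem in $O(n^d\log n)$ time with high probability. They also derived a lower bound of $\Omega(\min\{k,m\}^d)$ from a conjecture about affine degeneracy testing, and they conjectured that $\Omega(m^d)$ time is needed for every $k$. For small $m$, the problem is better treated as a linear program with $m$ violated constraints, which Matoušek's algorithm [15] solves in $O(nm^{d+1})$ time. That algorithm visits $O(m^{d+1})$ local optima and spends linear time on each. Range searching reduces the cost per optimum, but the gain fades as the dimension grows.

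So the lower bound is a *sum*, $n+m^d$, and the upper bound is roughly a *product*, $n\cdot m^d$. There are reasons to expect the sum. Chan [9] solves linear programs with violations in the plane in $O((n+m^2)\log n)$ expected time. In any fixed dimension, the coresets of Har-Peled and Wang [14] give an approximate solution in near-linear time when $m=o(n^{1/2d})$. Further hardness results are known for robust fitting and classification [11, 16], but to our knowledge none of them excludes an exact algorithm with running time $O(n+m^d)$ in any dimension.

In this paper we show that the product is the right answer in high dimensions, provided that the following conjecture of Abboud, Vassilevska Williams, and Wang [1] holds.

**Conjecture 1.1 (Hitting set)** *For every $\varepsilon>0$ there is a constant $c$ such that no algorithm can decide in $O(N^{2-\varepsilon})$ time, given two lists $A$ and $B$ of $N$ subsets of $\{1,\dots,\lceil c\log N\rceil\}$, whether some set in $A$ intersects every set in $B$.*

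Let $m=\lfloor n^{\gamma/d}\rfloor$, where $0<\gamma\le1$, so that Matoušek's bound is $O(n^{1+\gamma+\gamma/d})$. Our main result (Theorem 5.1) is that under Conjecture 1.1, the optimal exponent tends to exactly $1+\gamma$ as $d$ grows. In particular, the conjecture excludes every bound of the form $n^{1+o(1)}+m^{O(d)}$. For $\gamma<1/2$, it separates the exact problem from the approximate one. The lower bound extends to linear programming with violations and to smallest enclosing balls with outliers.

Two related bounds use the orthogonal vectors conjecture [19], whose two-list case is implied by Conjecture 1.1 [1].

**Conjecture 1.2 (Orthogonal vectors)** *For every $t\ge2$ and $\varepsilon>0$ there is a constant $c$ such that no algorithm can decide in $O(N^{t-\varepsilon})$ time, given $t$ lists of $N$ subsets of $\{1,\dots,\lceil c\log N\rceil\}$, whether there are $t$ sets, one from each list, with empty intersection.*

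Under this conjecture, counting the maximal sets of inliers has limiting exponent $1+\gamma$ for every $\gamma>0$. Computing the shortest slab has limiting exponent at least $\gamma$, which supports the conjectured $\Omega(m^d)$ bound in this range without reference to affine degeneracy.

Several popular hypotheses, including the 3SUM hypothesis [3] and the strong exponential time hypothesis, were refuted in 2026; see [7] for an overview. We use none of them. We know of no refutation of either conjecture above, although Conjecture 1.2 can no longer be justified by deriving it from the strong exponential time hypothesis. We therefore include two results that need no conjecture. First, an $O(n+m^d)$-time algorithm in every dimension would compute Hausdorff distances between integer point sets in $O(N^{1+\varepsilon})$ time in every fixed dimension (Theorem 5.4). Second, a lower bound of product form holds for any algorithm that lists the maximal sets of inliers in small workspace (Theorem 5.6).

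Our conditional bounds are asymptotic in the dimension. They say nothing about small $d$ or about the case $m=n/2$.

The main construction appears in Section 3. It gives a system of linear inequalities in $\mathbb{R}^a$ whose least-violating points each violate $m$ inequalities, number about $m^{a-2}$, and lie *in convex position*. Each of these points can be singled out by one linear function, so we can attach arbitrary data to it without creating more violations. Section 4 uses this to encode set systems, with the help of a lemma of Saha, Xu, and Ye [18]. Section 5 derives the lower bounds.

## 2. NOTATION AND TERMINOLOGY

We follow the terminology of [13]. The last coordinate direction is *vertical*. A *slab* is the closed region between two parallel non-vertical hyperplanes, and its *height* is the vertical distance between them. The least height of a slab containing $k$ points of $P$ is written $\mathrm{ht}(P,k)$.

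All inputs consist of $O(\log n)$-bit integers, and running times refer to the word RAM. Logarithms are binary. Hidden constants, including the exponents in polylogarithmic factors, may depend on the dimension and on other fixed parameters. Our reductions are deterministic, so the conjectures and their consequences can both be read as statements about either deterministic or bounded-error algorithms.

A *consensus set* of $(P,m,\tau)$ is an inclusion-maximal subset of $P$ that fits in a slab of height $\tau$ and omits at most $m$ points. Such a set exists if and only if $\mathrm{ht}(P,n-m)\le\tau$.

For $m\ge1$, standard sampling [12] lists all consensus sets, with high probability, in $O(nm^{d+1}\log n)$ expected time. Indeed, among the slabs of height $\tau$ containing a consensus set $I$, the one whose parameter vector has least norm is determined by at most $d$ points of $I$. A sample of $P$ with density $1/(m+1)$ contains those points and lies within $I$ with probability $\Omega(m^{-d})$. Thus $O(m^d\log n)$ samples suffice, and each candidate can be tested for maximality with $m$ linear programs.

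A *system* is a finite multiset of inequalities $\langle c,x\rangle\le e$ with integer coefficients and $c\ne0$. A system in $\mathbb{R}^d$ *isolates* a finite set $X\subset\mathbb{Z}^d$ *at level $m$* if every point of $\mathbb{R}^d$ violates at least $m$ inequalities, and $X$ is the set of points that violate exactly $m$. We allow $X$ to be empty. Four operations follow directly from this definition; here $X\subset[-U,U]^d$.

- **Product.** If systems in disjoint variables isolate $X$ and $X'$ at levels $m$ and $m'$, their union isolates $X\times X'$ at level $m+m'$.
- **Cut.** Adding an inequality keeps the level and removes from $X$ the points that violate it. (A constant inequality can be replaced by $x_1\le U$ or $x_1\ge U+1$.)
- **Padding.** Adding $x_1\le U$ changes neither $X$ nor the level. Adding both $x_1\le U$ and $x_1\ge U+1$ keeps $X$ and raises the level by one.
- **Embedding.** Adding a variable $y$, with the inequalities $y\le0$ and $y\ge0$, raises the dimension by one.

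We need one standard numerical fact.

**Lemma 2.1** *Suppose a system in at most $d$ variables is infeasible, and all its coefficients, including the right sides, have absolute value at most $U$. Then it remains infeasible when every right side is increased by $\delta=1/(2(d+1)!\,U^{d+1})$.*

PROOF: Minimize $\lambda$ subject to $\langle c,x\rangle-\lambda\le e$ for every inequality in the system. The minimum is attained and is positive. By Cramer's rule, it is a ratio of integer determinants of order at most $d+1$, so it is at least $2\delta$. □

## 3. PRESCRIBING THE OPTIMAL SOLUTIONS

### 3.1 Convex Position

It is easy to isolate the grid $\{0,\dots,r-1\}^a$ at level $O(r)$, by taking both closed sides of every grid hyperplane. However, no linear inequality separates an interior grid point from the others. We would like to keep only the grid points on a sphere, as in Behrend's construction [5], but cuts cannot remove the points in their convex hull. Instead, we reward the points of the sphere with extra incidences, one small prime at a time. The count we use is the one behind the inversion of the Radon transform over a finite field.

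**Lemma 3.1** *Fix $a\ge3$. Given integers $r\ge2$ and $1\le Q\le r^{a-2}/a$, we can construct in $O(r^a)$ time a system in $\mathbb{R}^a$ that isolates a set of exactly $Q$ points of $\{0,\dots,r-1\}^a$, all with the same Euclidean norm, at level $O(r\operatorname{polylog} r)$. The system has $O(r^a)$ inequalities, with coefficients bounded by $r^{O(1)}$.*

PROOF: Let $G=\{0,\dots,r-1\}^a$. Every point of $G$ has squared norm less than $ar^2$. Thus, for some integer $R$, the set $Z=\{z\in G:\|z\|^2=R\}$ has at least $r^{a-2}/a$ elements. We find $R$ and $Z$ by scanning $G$.

Let $\Pi$ consist of the first $\lceil\log(ar^2)\rceil$ primes. Their product is at least $ar^2$, so a point $z\in G$ lies in $Z$ if and only if $\|z\|^2\equiv R\pmod p$ for all $p\in\Pi$. For each such $p$, let
$$Z_p=\{s\in\{0,\dots,p-1\}^a:\|s\|^2\equiv R \pmod p\}.$$
For each $p\in\Pi$, each $s\in Z_p$, and each nonzero $c\in\{0,\dots,p-1\}^a$, we create a *family* of $ar$ parallel hyperplanes
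$$\langle c,x\rangle=v,\qquad 0\le v<apr,\quad v\equiv\langle c,s\rangle\pmod p.$$
Let $W$ be the number of families, so that $W=O(\operatorname{polylog} r)$. We also create $W+1$ copies of each grid hyperplane $x_i=j$, for $1\le i\le a$ and $0\le j<r$. Counted with multiplicity, there are $h=ar(2W+1)$ hyperplanes.

We claim that the points of $\mathbb{R}^a$ lying on the most hyperplanes are exactly the points of $Z$. Any point lies on at most one hyperplane from each family. Hence a point outside $G$ lies on at most $(a-1)(W+1)+W<a(W+1)$ hyperplanes.

A point $z\in G$ lies on $a(W+1)$ grid hyperplanes. It lies on a hyperplane of the family $(p,s,c)$ if and only if $\langle c,z-s\rangle\equiv0\pmod p$. For fixed $p$ and $s$, this congruence has $p^a-1$ nonzero solutions $c$ if $z\equiv s\pmod p$, and $p^{a-1}-1$ otherwise. The number of hyperplanes through $z$ is therefore
$$a(W+1)+\sum_{p\in\Pi}|Z_p|\,(p^{a-1}-1)+\sum_{\substack{p\in\Pi\\ \|z\|^2\equiv R\ (\mathrm{mod}\ p)}}(p^a-p^{a-1}).$$
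Only the last sum depends on $z$, and it is largest exactly when $z\in Z$. This proves the claim.

Now replace each hyperplane by its two closed halfspaces. A point lying on $i$ hyperplanes violates exactly $h-i$ of these inequalities. So the system isolates $Z$, at a level that is at most $h$ and is determined by the displayed formula.

Finally, for any $z\in Z$, the inequality $\langle z,x\rangle\le R-1$ is violated by $z$ and by no other point of $Z$. We use these cuts to discard all but $Q$ points. □

### 3.2 Table Lookup

Let $X$ be an isolated set, and let $\pi$ be the projection onto some of the coordinates. We call $\pi$ an *address* if we know an affine function $q$ with integer coefficients such that $\|\pi(x)\|^2=q(x)$ for all $x\in X$. The coordinates in Lemma 3.1 form an address, with $q$ constant. So does any group of coordinates whose squares are also stored as coordinates.

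The next lemma appends an arbitrary function of an address. It adapts the "big $M$" constraints of integer programming.

**Lemma 3.2** *Suppose a system isolates $X$ at level $m$. Let $\pi$ be an address, let $Z\supseteq\pi(X)$ be a finite set of integer vectors, and let $f:Z\to\mathbb{Z}$ be given as a table. By adding one variable and $2|Z|$ inequalities, we can isolate $\{(x,f(\pi(x))):x\in X\}$ at the same level $m$.*

PROOF: For each $z\in Z$, define the affine function
$$g_z(x)=q(x)-2\langle z,\pi(x)\rangle+\|z\|^2.$$
On $X$, this function equals $\|\pi(x)-z\|^2$, which is zero if $\pi(x)=z$ and at least $1$ otherwise. Let $M=2\max_z|f(z)|$. We add a variable $y$ and, for every $z\in Z$, the inequalities
$$f(z)-Mg_z(x)\ \le\ y\ \le\ f(z)+Mg_z(x).$$

Every point $(x,y)$ violates at least $m$ old inequalities. It violates exactly $m$ in total if and only if $x\in X$ and all the new inequalities hold. For $x\in X$, the pair with $z=\pi(x)$ forces $y=f(\pi(x))$. This value satisfies every other pair, by our choice of $M$. □

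### 3.3 Reducing Inequalities to Slabs

**Lemma 3.3** *Suppose a system of $h$ inequalities in $\mathbb{R}^{d-1}$ isolates $X$ at level $m$, and the integer $U$ bounds the absolute values of its coefficients and of the coordinates in $X$. In $O(h)$ time, we can construct a set $P$ of $n=h+m+1$ distinct points in $\mathbb{Z}^d$ and an integer $\tau$, all bounded by $(nU)^{O(1)}$, such that the consensus sets of $(P,m,\tau)$ are in bijection with $X$.*

PROOF: We begin with a multiset of points. Let $\tau_0=dU^2$. Represent each inequality $\langle c,x\rangle\le e$ by the point $(c,e)$, and add $m+1$ *anchors* at $(0,\tau_0)$.

For $x\in X$, let $I(x)$ consist of the anchors and the points whose inequalities hold at $x$. This set has $n-m$ elements, and it lies in the slab
$$\{(c,e):0\le e-\langle c,x\rangle\le\tau_0\}.$$
If $I(x)=I(x')$, then every point on the segment $xx'$ violates at most $m$ inequalities. Since $X$ is finite, this forces $x=x'$.

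Conversely, let $\delta$ be as in Lemma 2.1, and suppose a subset $I$ that omits at most $m$ points lies in a slab
$$\{(c,e):0\le e-\langle c,x\rangle-y\le\tau_0+\delta\}.$$
The set $I$ contains an anchor, so $y\ge-\delta$. Hence $\langle c,x\rangle\le e+\delta$ for every inequality represented in $I$. By Lemma 2.1, some point $x'$ satisfies all of these inequalities without the added $\delta$. This point violates at most $m$ inequalities of the system, so $x'\in X$. Since $I\subseteq I(x')$ and $|I|\ge n-m$, we have $I=I(x')$.

To make the points distinct, raise the $j$th point by $j\delta/(2n)$, and set $\tau=\tau_0+\delta/2$. A subset that had height at most $\tau_0$ now has height at most $\tau$. A subset that now has height at most $\tau$ previously had height at most $\tau_0+\delta$. The consensus sets are therefore exactly the sets $I(x)$. Scaling vertically by $2n/\delta$ makes the coordinates and $\tau$ integers. □

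## 4. ENCODING SET SYSTEMS

We next express the condition that two sets intersect by a small number of linear inequalities in a constant number of variables.

Fix an integer $L$. We regard a subset $\alpha$ of $\{1,\dots,L\ell\}$ as a sequence of $L$ *blocks* $\alpha^1,\dots,\alpha^L$, each of $\ell$ bits. A *code of length $\ell$* consists of two maps $\varphi,\psi:\{0,1\}^\ell\to\mathbb{Z}_{\ge0}^w$ and a set $V$ of nonnegative integers, such that for all $\alpha$ and $\beta$,
$$\alpha\cap\beta=\varnothing\iff \Phi(\alpha,\beta):=\sum_{i=1}^L\langle\varphi(\alpha^i),\psi(\beta^i)\rangle\in V.$$
Encodings of this kind were introduced by Williams [20] and Chen [10]. We need the following version, whose proof uses algebraic number theory.

**Lemma 4.1 (Saha, Xu, and Ye [18, Lemma 3.1])** *There are absolute constants $K$, $L_0$, and $w$ such that for all $L\ge L_0$ and $\ell\ge1$, there is a code of length $\ell$ in which every entry of $\varphi$ and $\psi$ is less than $\lceil L^{K\ell\sqrt L}\rceil$.*

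For completeness, we show how to build such codes quickly, using Chen's Chinese remainder recursion [10].

**Lemma 4.2** *For each fixed $L\ge L_0$ and all sufficiently large $\ell$, we can construct in $O(2^{\kappa\ell})$ time a code of length $\ell$ in which all entries and all elements of $V$ are at most $2^{\kappa\ell}$. Here $\kappa$ is at most an absolute constant times $\sqrt L\log L$.*

PROOF: Say that a code of length $\ell$ has *cost* $\mu$ if its entries are at most $2^{\mu\ell}$. We may then discard the elements of $V$ larger than $wL2^{2\mu\ell}$. By Lemma 4.1, codes of every length exist with some integer cost $\kappa_0=O(\sqrt L\log L)$.

Suppose we have a code of cost $\mu\ge1$ and sufficiently large length $\ell'$, so that $\Phi<2^{3\mu\ell'}$. For any $j\le2^{\ell'}$, we can lengthen it by a factor of $j$ as follows. Choose distinct primes $p_1,\dots,p_j$ between $2^{3\mu\ell'}$ and $2^{4\mu\ell'}$. Split each block of $j\ell'$ bits into $j$ pieces. Encode the block by the least nonnegative vector that, for each $s$, is congruent modulo $p_s$ to the old encoding of the $s$th piece. The new value of $\Phi$, reduced modulo $p_s$, equals the old value of $\Phi$ on the $s$th pieces. So we obtain a code of length $j\ell'$ and cost $4\mu$ by accepting a value when all $j$ of its residues lie in the old set $V$.

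Let $j_1=\lceil\log\ell\rceil$ and $\ell_0=\lceil\log j_1\rceil$. Exhaustive search finds a code of length $\ell_0$ and cost $\kappa_0$ in $2^{O(\ell_02^{\ell_0})}=2^{o(\ell)}$ time. Lengthen it first by a factor of $j_1$, and then by a factor of $\lceil\ell/(j_1\ell_0)\rceil$. The required primes have size $2^{o(\ell)}$ and can be found by sieving. The result has cost $16\kappa_0$ and length between $\ell$ and $2\ell$. Padding blocks with zeros gives a code of length $\ell$ and cost $32\kappa_0$.

Each table entry and each membership test for $V$ takes time polynomial in $\ell$. All candidates for $V$ are at most $2^{65\kappa_0\ell}$. We can therefore take $\kappa=66\kappa_0$. □

Let $A_1,\dots,A_t,B$ be lists of sets. We call a tuple $(\alpha_1,\dots,\alpha_t)\in A_1\times\dots\times A_t$ *hitting* if $\alpha_1\cap\dots\cap\alpha_t$ intersects every set in $B$, and *empty* if $\alpha_1\cap\dots\cap\alpha_t=\varnothing$.

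**Theorem 4.3** *Fix an integer $t\ge1$ and constants $0<\gamma\le t$, $c\ge1$, and $\eta>0$. The following holds for every sufficiently large fixed $d$ and all sufficiently large $N$. Let $n=\lceil N^{1+\eta}\rceil$ and $m=\lfloor n^{\gamma/d}\rfloor$. Suppose we are given nonempty lists $A_1,\dots,A_t,B$ of subsets of $\{1,\dots,\lceil c\log N\rceil\}$, with $|A_s|\le\lceil N^{\gamma/t}\rceil$ and $|B|\le N$. In $O(n)$ time, we can construct a set $P$ of $n$ points in $\mathbb{Z}^d$ and an integer $\tau$ such that the number of consensus sets of $(P,m,\tau)$ equals the number of hitting tuples. The same is true with empty tuples in place of hitting tuples.*

PROOF: Choose $L\ge L_0$ so large that $c\kappa/L\le\eta/2$ and $c(t+1)/L\le1$, where $\kappa$ is given by Lemma 4.2. Let $\ell$ be the least integer with $L\ell\ge\lceil c\log N\rceil$. Then
$$2^{\kappa\ell}=O(N^{\eta/2})\qquad\text{and}\qquad 2^{(t+1)\ell}=O(N).$$
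Construct a code $(\varphi,\psi,V)$ of length $\ell$. We identify blocks with integers in $[0,2^\ell)$.

We will append at most $E=2tL+2L+wL+(wL)^2$ coordinates by table lookup. This number does not depend on $d$. Let $a=\lfloor(d-1-E)/t\rfloor$. Since $ta/d\to1$ as $d\to\infty$, every sufficiently large $d$ satisfies
$$a\ge3,\qquad \frac{a}{a-2}\le1+\frac\eta2,\qquad \frac1{t(a-2)}<\frac{1+\eta}{d}.\tag{1}$$
Let $r\ge2$ be the least integer with $r^{a-2}/a\ge\lceil N^{\gamma/t}\rceil$, so that $r=\Theta(N^{\gamma/(t(a-2))})$. We build a system in four steps.

*Step 1.* For each $s$, use Lemma 3.1 to isolate $|A_s|$ points in $\mathbb{R}^a$, and match these points with the entries of $A_s$. The product of the $t$ systems isolates one point for each tuple $(\alpha_1,\dots,\alpha_t)$. By (1), it has $O(r^a)=O(N^{1+\eta/2})$ inequalities, and its level is $O(r\operatorname{polylog} r)=o(m)$. The remaining steps do not change the level.

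*Step 2.* The coordinates of the $s$th factor form an address. Use Lemma 3.2 to append each block $u_{s,i}=\alpha_s^i$ and its square. Each table has $|A_s|\le N$ entries.

*Step 3.* For each $i$, the coordinates $(u_{1,i},\dots,u_{t,i})$ now form an address. Append their bitwise conjunction $u_i$ and its square. Each table has $2^{t\ell}=O(N)$ entries. The numbers $u_1,\dots,u_L$ are the blocks of $\alpha_1\cap\dots\cap\alpha_t$. To isolate the empty tuples, we cut with the inequalities $u_i\le0$ and skip Step 4.

*Step 4.* Let $y=(\varphi(u_1),\dots,\varphi(u_L))\in\mathbb{Z}^{wL}$. Append every entry of $y$ and every product of two entries. Each of these depends on at most two of the coordinates $u_i$, which form an address, so each table has at most $2^{2\ell}=O(N)$ entries. For $\beta\in B$, write $\Psi(\beta)=(\psi(\beta^1),\dots,\psi(\beta^L))$. For every $\beta\in B$ and $v\in V$, cut with
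$$\big(\langle y,\Psi(\beta)\rangle-v\big)^2\ge1.$$
Once expanded, this inequality is linear in the appended coordinates. There are $|B||V|=O(N^{1+\eta/2})$ cuts. A tuple survives all of them if and only if $\langle y,\Psi(\beta)\rangle\notin V$ for every $\beta\in B$, that is, if and only if it is hitting.

The system has at most $ta+E\le d-1$ variables and $o(n)$ inequalities. Its coefficients, and the coordinates of its isolated points, are bounded by $N^{O(1)}$. Also $m=o(n)$, because $d>t\ge\gamma$. We embed the system in $\mathbb{R}^{d-1}$, pad it to level $m$ and size $n-m-1$, and apply Lemma 3.3. □

## 5. HARDNESS RESULTS

### 5.1 Exact Height

**Theorem 5.1** *Let $0<\gamma\le1$ and $\varepsilon>0$. Conjecture 1.1 implies that for every sufficiently large fixed $d$, no algorithm computes $\mathrm{ht}(P,n-m)$ in $O(n^{1+\gamma-\varepsilon})$ time, where $P$ is a set of $n$ points in $\mathbb{Z}^d$ and $m=\lfloor n^{\gamma/d}\rfloor$.*

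PROOF: We may assume that $\varepsilon<\gamma$. Let $c\ge1$ be the constant that Conjecture 1.1 provides for $\varepsilon/3$, and let $\eta=\varepsilon/(2+2\gamma)$. Let $d$ be any dimension large enough for Theorem 4.3 with $t=1$, and suppose the algorithm exists in dimension $d$.

Given lists $A$ and $B$, split $A$ into $O(N^{1-\gamma})$ groups of at most $\lceil N^\gamma\rceil$ sets. Apply Theorem 4.3 to each group together with $B$. The group contains a set that intersects every set in $B$ if and only if $\mathrm{ht}(P,n-m)\le\tau$. The total time is
$$O\big(N^{1-\gamma}\cdot N^{(1+\eta)(1+\gamma-\varepsilon)}\big)=O(N^{2-\varepsilon/2}).$$
If the algorithm is randomized, we repeat each call $O(\log N)$ times. In either case, this contradicts the choice of $c$. □

**Corollary 5.2** *Let $C\ge1$ and $0<\varepsilon<1$. Conjecture 1.1 implies that for every sufficiently large fixed $d$, no algorithm computes $\mathrm{ht}(P,n-m)$, for arbitrary given $m$, in time $(nm^{(1-\varepsilon)d}+m^{Cd})\,n^{o(1)}$.*

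PROOF: For $\gamma=1/C$ and $m=\lfloor n^{\gamma/d}\rfloor$, this running time is $n^{1+\gamma-\varepsilon\gamma+o(1)}$. □

For more outliers, we obtain a bound close to $m^d$ from the orthogonal vectors conjecture.

**Theorem 5.3** *Let $\gamma>1$ and $\varepsilon>0$. Conjecture 1.2 for $\lceil\gamma\rceil$ lists implies that for every sufficiently large fixed $d$, no algorithm computes $\mathrm{ht}(P,n-m)$ in $O(n^{\gamma-\varepsilon})$ time when $m=\lfloor n^{\gamma/d}\rfloor$.*

PROOF: Assume that $\varepsilon<\gamma-1$. Let $t=\lceil\gamma\rceil$ and $\eta=\varepsilon/(2+2\gamma)$, and take the constant $c$ that the conjecture provides for $\varepsilon/3$. Split each of the $t$ lists into groups of at most $\lceil N^{\gamma/t}\rceil$ sets. There are $O(N^{t-\gamma})$ ways to choose one group from each list. For each choice, Theorem 4.3 (with any $B$) reduces the search for an empty tuple to one call of the supposed algorithm. The total time is $O(N^{t-\gamma+(1+\eta)(\gamma-\varepsilon)}\log N)=O(N^{t-\varepsilon/3})$, a contradiction. □

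The dimensions in these theorems depend on the unspecified constant $c$. The constructions of Section 3 also give a reduction in explicit dimensions, which does not use Lemma 4.1.

**Theorem 5.4** *Fix $b\ge1$ and $d\ge b+5$. If $\mathrm{ht}(P,n-m)$ can be computed in $(n+m^d)^{1+o(1)}$ time in $\mathbb{Z}^d$, then the Hausdorff distance between two sets of $N$ points in $\mathbb{Z}^b$, with $O(\log N)$-bit coordinates, can be computed in $N^{1+(b+4)/d+o(1)}$ time.*

PROOF: Call the sets $A$ and $B$. By symmetry and binary search, it suffices to decide, for an integer $\Delta$, whether some $p\in A$ satisfies $\|p-q\|^2\ge\Delta$ for all $q\in B$.

Let $a=d-b-2$ and $r=\lceil N^{1/d}\rceil$. Split $A$ into $O(N^{(b+4)/d})$ groups of at most $r^{a-2}/a$ points. For each group, use Lemma 3.1 to isolate one point per member $p$, and use Lemma 3.2 to append the $b+1$ coordinates of $(p,\|p\|^2)$. Then cut with
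$$\|p\|^2-2\langle p,q\rangle+\|q\|^2\ge\Delta\qquad\text{for all }q\in B.$$
The resulting system has $d-1$ variables, $O(N)$ inequalities, and level $N^{1/d+o(1)}$. By Lemma 3.3, we can decide whether any point survives in $N^{1+o(1)}$ time. □

For example, such an algorithm in dimension $22$ would compute three-dimensional Hausdorff distances in $O(N^{1.32})$ time. Range searching gives only $O(N^{4/3+\varepsilon})$ [2].

### 5.2 Counting and Listing

Recall that all consensus sets can be found in $O(nm^{d+1}\log n)$ expected time.

**Theorem 5.5** *Let $\gamma>0$ and $\varepsilon>0$. Conjecture 1.2 for $\lceil\gamma\rceil+1$ lists implies that for every sufficiently large fixed $d$, no algorithm counts the consensus sets of $(P,m,\tau)$ in $O(n^{1+\gamma-\varepsilon})$ time when $m=\lfloor n^{\gamma/d}\rfloor$.*

PROOF: Assume that $\varepsilon<\gamma$. Let $t=\lceil\gamma\rceil$, and call the lists $A_1,\dots,A_t,B$. We can choose one set from each list with empty intersection if and only if fewer than $N^t$ tuples are hitting. Choose $c$ and $\eta$ and split $A_1,\dots,A_t$ into groups as in the proof of Theorem 5.3. By Theorem 4.3, we can count the hitting tuples with $O(N^{t-\gamma})$ calls of the supposed algorithm. The total time is $O(N^{t-\gamma+(1+\eta)(1+\gamma-\varepsilon)}\log N)=O(N^{t+1-\varepsilon/3})$, a contradiction. □

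The same argument would extend Theorem 5.1 to $\gamma>1$ if we assumed the analogue of Conjecture 1.1 for hitting tuples, with exponent $\lceil\gamma\rceil+1$. We do not obtain that extension from Conjecture 1.1 itself.

Our next bound is unconditional. We consider algorithms with read-only input, write-only output, and $S\ge\log n$ bits of internal state, which read at most one input point per step. The proof applies the method of Borodin and Cook [6], much as Beame [4] applied it to finding unique elements.

**Theorem 5.6** *Fix $d\ge4$, and let $m$ be sufficiently large, with $m^d\le n$. Any such algorithm that lists the consensus sets of $(P,m,\tau)$ with probability at least $2/3$, each by the indices of its outliers, takes $\Omega(nm^{d-3}/(S\operatorname{polylog} m))$ steps in the worst case.*

PROOF: Apply Lemma 3.1 with $a=d-1$ and a suitable $r=m/\operatorname{polylog} m$. After padding, we have a system that isolates points $z_1,\dots,z_Q$ of squared norm $R$ at level $m$, where $Q=\Omega(m^{d-3}/\operatorname{polylog} m)$. It has $O(m^{d-1})$ inequalities, so we can pad it to size $n-m-1-h$, where $h=\lfloor n/2\rfloor\ge Q$.

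Choose $u_1,\dots,u_h$ independently and uniformly from $\{1,\dots,h\}$. For each $i$, add the cut $\langle z_{u_i},x\rangle\le R-1$ if $u_i\le Q$, and the inequality $x_1\le r$ otherwise. Apply Lemma 3.3 with a fixed bound $U$. Each input point depends on at most one $u_i$. The consensus sets correspond to the *missing* values $j\le Q$, meaning those that equal no $u_i$, and the outliers of a consensus set determine $j$.

Each value is missing with probability at least $1/4$, and these events are pairwise negatively correlated. By Chebyshev's inequality, at least $Q/8$ values are missing with probability at least $1-16/Q\ge5/6$. So we can fix the algorithm's coin flips, step by step, so that it correctly lists at least $Q/8$ sets with probability at least $1/2$.

Divide the worst-case running time into $\Lambda$ phases of at most $\lfloor h/2\rfloor$ steps, with $\Lambda$ as small as possible. At most $\Lambda-1$ outputs straddle a boundary between phases. Thus, in a successful run, some phase writes at least $J=Q/(8\Lambda)-1$ distinct consensus sets in full.

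Fix a phase and a starting state, and run that phase on the random input. Its output depends only on the values it reads, and at least $h/2$ of the $u_i$ remain unread. So it names $J$ or more missing values with probability at most $e^{-J/2}$. If $\Lambda=1$, there is only one starting state, and we have a contradiction. Hence $\Lambda\ge2$, and the running time is $\Omega(\Lambda n)$.

The union bound over phases and states gives $\Lambda2^Se^{-J/2}\ge1/2$. Either $\Lambda>Q$, or $\log\Lambda\le\log n\le S$ and therefore $J=O(S)$. In both cases $\Lambda=\Omega(Q/S)$. □

### 5.3 Linear Programs and Balls

Matoušek's $O(nm^{d+1})$ bound applies to the next two problems as well, and so do our reductions.

**Theorem 5.7** *Under the same conjectures and for the same parameters, Theorems 5.1 and 5.3 hold for each of the following problems:*

*(a) deciding whether some point violates at most $m$ of $n$ given halfspaces in $\mathbb{R}^d$;*

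*(b) finding the smallest ball that contains all but $m$ of $n$ given points in $\mathbb{Z}^d$.*

PROOF: (a) In the proof of Theorem 4.3, embed the system in $\mathbb{R}^d$, pad it to level $m$ and size $n$, and omit Lemma 3.3. Some point violates at most $m$ inequalities if and only if the isolated set $X$ is nonempty.

(b) Start with the system from (a). Let $U$ bound its coefficients and the coordinates in $X$, and let $\delta$ be as in Lemma 2.1. Set $\rho=\delta/(4dU)$ and $R=dU^2/\rho$. For the $i$th halfspace, take the ball of radius $R$ inside it that touches its boundary at the point nearest the origin, and let $q_i$ be the center. Round the centers to distinct points $p_i$ of a grid with spacing $(nU)^{-O(1)}$, so that $\|p_i-q_i\|\le\rho$. This takes $O(n\operatorname{polylog} n)$ time.

If $x\in X$ lies in the $i$th halfspace, then $\|x-q_i\|^2\le R^2+dU^2\le(R+\rho)^2$. So the ball of radius $R+2\rho$ about $x$ contains at least $n-m$ of the points $p_i$.

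Conversely, if $\|x-p_i\|\le R+2\rho$, then $x$ is within distance $3\rho$ of the $i$th halfspace, so it satisfies the $i$th inequality relaxed by $\delta$. If this holds for $n-m$ indices, Lemma 2.1 shows that $X$ is nonempty. Scaling the grid to $\mathbb{Z}^d$ completes the reduction. □
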